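# Well-posedness of linear complementarity systems of relative degree one holds for positive definite matrices and is undecidable for P-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Linear Dynamic Complementarity Problem (LDCP) describes the smooth continuations of a linear complementarity system, but not the solutions that begin with an accumulation of mode switches. We investigate when such solutions can be excluded. For analytic, input-affine complementarity systems that have a vector relative degree and a positive definite, not necessarily symmetric, leading matrix, we prove that the smooth continuation is locally the only solution without impulses. We obtain a similar result for systems of index at most one with a monotone polyhedral feedback. Next we consider linear systems with $D=O$ for which $CB$ is a P-matrix. Although these have exactly one smooth continuation from every consistent state, we prove that it is undecidable whether their solutions are unique. This remains true if $CB$ has a unit diagonal and $CB+\eta I$ is positive definite, for any prescribed rational $\eta>0$.

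*Key words:* linear dynamic complementarity problem, complementarity system, well-posedness, Zeno behavior, undecidability, hybrid system

## 1 Introduction

This paper deals with the uniqueness of solutions of complementarity systems, i.e., input/output systems whose inputs and outputs are tied together by complementarity conditions.

Schumacher [17] proposed the Linear Dynamic Complementarity Problem (LDCP) as a tool for finding the mode in which such a system can be continued smoothly. De Schutter and De Moor [10] related the LDCP to the Extended Linear Complementarity Problem (ELCP) and asked for algorithms that decide unique solvability. Behind their question lies the well-posedness of the system itself. However, the LDCP only sees solutions that stay in one mode for some time. A solution may also begin with an accumulation of mode switches, and the algebraic theory of [13,20] leaves such solutions out by definition. So when are the smooth continuations the only solutions? And can some other finite test settle the remaining cases?

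In this paper we show that for analytic data a positive definite leading matrix suffices to exclude all other solutions without impulses (Theorems 5 and 7). Neither symmetry nor passivity is needed. In particular, a linear complementarity system with $D=O$ and $CB$ positive definite has exactly one solution on $[0,\infty)$ from every consistent state.

We also show that the second question has a negative answer (Theorem 15). Under the standard assumption of mode selection, viz. that the leading Markov parameter is a P-matrix, uniqueness of solutions is undecidable. This already holds for linear systems of relative degree one without external inputs, and for matrices that are arbitrarily close to positive definite ones.

## 2 Notations

Inequalities between vectors hold componentwise, $\mathbf 1$ is a vector of ones, $|\cdot|$ is the Euclidean norm, and $a^+=\max(a,0)$. We write $0\le y\perp u\ge0$ if $y,u\ge 0$ and $y^Tu=0$. For a sequence $a$ we write $a\succeq0$ if it has no nonzero entry or its first nonzero entry is positive. The Jacobian matrix of $h$ is $\nabla h$.

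Relations between measurable functions of time hold almost everywhere (a.e.), and $O(t^m)$ refers to $t\downarrow0$. We often use the following fact.

**(Z)** If two absolutely continuous functions agree on a measurable set, then their derivatives agree a.e. on that set.

## 3 Complementarity systems and their smooth continuations

### 3.1 Some classes of matrices

The Linear Complementarity Problem LCP$(q,M)$ asks for a vector $u$ with $0\le q+Mu\perp u\ge0$. A *P-matrix* is a matrix whose principal minors are all positive. If $M$ is a P-matrix, then LCP$(q,M)$ has exactly one solution for every $q$, and only $u=0$ satisfies $u_i(Mu)_i\le0$ for all $i$ [9].

We call $M$ *positive definite* if $u^TMu>0$ for all $u\neq0$; symmetry is not required. We call $M$ *diagonally stable* if $\Delta M$ is positive definite for some diagonal matrix $\Delta$ with a positive diagonal. In that case $\Delta^{1/2}M\Delta^{-1/2}$ is also positive definite.

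The diagonally stable matrices form an open subset of the P-matrices, and their principal submatrices are diagonally stable. A block triangular matrix with diagonally stable diagonal blocks is diagonally stable, as is seen by giving successive blocks weights of widely different sizes.

### 3.2 Complementarity systems

We consider systems of the form

$$\dot x=f(x)+G(x)u,\qquad x(0)=x_0, \tag{1}$$

$$y=h(x)+D(x)u,\qquad 0\le y\perp u\ge 0, \tag{2}$$

with $f,G,h,D$ real analytic. Analytic external inputs are covered, since $t$ can be added to the state. A *solution* consists of a locally absolutely continuous $x$ and a locally integrable *multiplier* $u$ that satisfy (1)–(2). So impulses are not allowed, but there is no restriction on the switching times. A *smooth continuation* is a solution on some interval $[0,\epsilon)$ that is given by convergent power series in $t$.

Let $h_i^0=h_i$ and $h_i^{j+1}=\nabla h_i^j\,f$. We say that the system has *relative degrees* $r_i\ge0$ if, for each $i$ with $r_i\ge1$, the $i$th row of $D$ and the functions $\nabla h_i^j\,G$ with $j\le r_i-2$ vanish identically. Then $y_i^{(j)}=h_i^j(x)$ for $j<r_i$, and the vector $w$ with components $w_i=y_i^{(r_i)}$ has the form

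$$w=q(x)+M(x)u \tag{3}$$

with $q$ and $M$ analytic. We call $M$ the *leading matrix*. A solution can only exist if $x_0$ is *consistent*, i.e., if

$$\big(h_i^0(x_0),\dots,h_i^{r_i-1}(x_0)\big)\succeq0\quad\text{for all } i. \tag{4}$$

In a *linear complementarity system* we have $\dot x=Ax+Bu$ and $y=Cx+Du$. The first nonzero Markov parameter among $D,CB,CAB,\dots$ can then be taken as the leading matrix. If $D=O$ and $CB$ is a P-matrix, then consistency means $Cx_0\ge0$. We call such a system *well-posed* if it has exactly one solution on $[0,\infty)$ from every consistent state.

### 3.3 The Linear Dynamic Complementarity Problem

For a linear system, the derivatives $y_l,u_l$ of a smooth continuation at $t=0$ satisfy

$$y_l=CA^lx_0+CA^{l-1}Bu_0+\dots+CBu_{l-1}+Du_l\qquad\text{for } l=0,1,\dots$$

Moreover, for each $i$ one of the sequences $((y_l)_i)_l$ and $((u_l)_i)_l$ is zero and the other is $\succeq0$. These conditions form the LDCP; in [10] their first $\dim x$ stages are used. If the leading Markov parameter is a P-matrix, the LDCP can be solved as a series of LCPs [17,20].

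Now consider (1)–(2) with $x_0$ consistent and $M(x_0)$ a P-matrix. If the sequence in (4) is nonzero for some $i$, then $y_i>0$ and $u_i=0$ for small $t>0$. In local arguments we delete all such indices. After this, *each $y_i$ is the $r_i$-fold integral of $w_i$ starting from $0$.* By (Z), every solution satisfies

$$u_iw_i=0\quad\text{for all }i. \tag{5}$$

For an index set $I$ let $U_I(x)$ be the solution of the equations $(q(x)+M(x)u)_i=0$ for $i\in I$ and $u_i=0$ for $i\notin I$. The map $U_I$ is analytic near $x_0$, and (5) shows that $u=U_I(x)$ when $I$ is the support of $u$.

The next two lemmas are essentially known [4,20].

**Lemma 1** *If $x_0$ is consistent and $M(x_0)$ is a P-matrix, then there is exactly one smooth continuation, up to the length of its interval.*

**PROOF.** The solution $U(x)$ of LCP$(q(x),M(x))$ is a continuous selection of the maps $U_I$, so it is Lipschitz near $x_0$. Along a smooth continuation $y_i$ and $w_i$ have the same sign for small $t>0$. Hence $u=U(x)$, which gives uniqueness.

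Let $\xi_0=x_0,\xi_1,\dots$ be the Picard iterates of $\dot x=f(x)+G(x)U(x)$, so that $\xi_{n+1}-\xi_n=O(t^{n+1})$. If $\xi_n$ is a convergent power series for small $t\ge 0$, then so are all components of $U_I$ and $q+MU_I$ along $\xi_n$, and they have constant signs for small $t>0$. Thus $U(\xi_n)=U_{I_n}(\xi_n)$ there for some $I_n$, and $\xi_{n+1}$ is again a convergent power series.

Some set $I$ equals $I_n$ for infinitely many $n$. Let $\bar x$ solve (1) with $u=U_I(x)$. For these $n$ we have $\bar x-\xi_n=O(t^{n+1})$. So the analytic functions $u$ and $w$ along $\bar x$ are bounded below by $-O(t^{n+1})$ for arbitrarily large $n$, and hence are nonnegative for small $t$. Integrating $w$ yields (2). □

**Lemma 2** *Consider a linear system with $D=O$ and $CB$ a P-matrix. From every consistent state there is a solution on $[0,\infty)$. Every sequence of such solutions with convergent initial states has a subsequence whose states converge locally uniformly to the state of a solution.*

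**PROOF.** By (5), $|u|$ is at most a constant times $|x|$. So a solution on a bounded interval has a limit state. This state is consistent, and Lemma 1 extends the solution. Hence a maximal solution is global.

For the second claim, choose a subsequence along which $x$ converges locally uniformly and $u$ converges weakly-$*$ on bounded intervals. The linear equations, the inequalities and the relation $\int y^Tu\,dt=0$ pass to the limit. □

### 3.4 Earlier results on uniqueness

Uniqueness among all solutions is classical if $D$ is a P-matrix. It is also known for passive systems and for systems that can be written with a monotone operator [6,7]. For $D=O$, passivity forces $CB$ to be symmetric. For relative degree one, uniqueness is known if the leading matrix is symmetric and positive definite [18], or if its off-diagonal part is small (see [3]). Ballard [1] treated mechanical systems with analytic data, where the leading matrix is again symmetric. For bimodal systems we refer to [19].

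Bernard and El Kharroubi [4] found a $3\times3$ P-matrix for which uniqueness fails with a constant input. With inputs that are not analytic, uniqueness can fail even for diagonally stable $2\times 2$ matrices, as shown by Mandelbaum (see [2,3], and also [18]). So the analyticity in Section 4 cannot simply be dropped. Gamarnik and Katz [12] proved the undecidability of a different property, viz. stability of a reflected path from a given initial state.

## 4 A positive definite leading matrix implies uniqueness

We show that an arbitrary solution has a Taylor expansion, one coefficient at a time. In each step a piecewise linear Lyapunov function rules out the modes with a wrong coefficient. Lyapunov functions of this kind have been used for stability in [8,15], and the use of analyticity to exclude accumulating switches goes back at least to [1].

### 4.1 Expansions of trajectories with finitely many modes

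Consider two trajectories $(x,u)$ of (1), which may be equal. Suppose that there are finitely many *modes* $\pi$, each with a map $U_\pi$ that is analytic near $x_0$. Suppose also that for each trajectory an interval $(0,\epsilon)$ is partitioned into measurable sets $E_\pi$ on which $u=U_\pi(x)$.

A mode is *recurrent* if, for at least one of the trajectories, $E_\pi$ has positive measure in every neighborhood of $0$. By reducing $\epsilon$ we may assume that all modes are recurrent. Consider the statement

**(T$_m$)** There is a polynomial $\hat u$ of degree less than $m$ such that $u=\hat u+O(t^m)$ for both trajectories.

Note that (T$_0$) holds with $\hat u=0$.

**Lemma 3** *Assume (T$_m$), and let $\tilde x$ solve (1) with input $\hat u$. Then there are vectors $c_\pi$ such that, for both trajectories,*

$$x=\tilde x+O(t^{m+1}),\qquad u=\hat u+t^mc_\pi+O(t^{m+1})\ \text{ on }E_\pi. \tag{6}$$

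*In particular, (T$_{m+1}$) holds if all the $c_\pi$ are equal.*

**PROOF.** The first estimate follows from Gronwall's inequality. It gives $u=U_\pi(\tilde x)+O(t^{m+1})$ on $E_\pi$. Since $\pi$ is recurrent, the analytic function $U_\pi(\tilde x)-\hat u$ is $O(t^m)$ along a sequence that tends to $0$. Hence it has the form $t^mc_\pi+O(t^{m+1})$. □

**Lemma 4** *If (T$_m$) holds for all $m$, then the two trajectories coincide near $0$ and are given there by convergent power series.*

**PROOF.** Fix a mode $\pi_0$, let $\bar x$ solve (1) with $u=U_{\pi_0}(x)$, and let $\bar u=U_{\pi_0}(\bar x)$. For any $m$ the previous proof gives $U_\pi(\tilde x)=\hat u+O(t^m)$ for all $\pi$. Taking $\pi=\pi_0$ we get $\tilde x=\bar x+O(t^{m+1})$, and hence $U_\pi(\bar x)-\bar u=O(t^m)$ for all $\pi$.

Since $m$ is arbitrary, $U_\pi(\bar x)=\bar u$. Therefore $|u-\bar u|$ is at most a constant times $|x-\bar x|$, and Gronwall's inequality gives $x=\bar x$ and $u=\bar u$. □

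### 4.2 Systems with arbitrary relative degrees

Our first main result is the following.

**Theorem 5** *Suppose that the analytic system (1)–(2) has relative degrees $r_i$, that $x_0$ is consistent, and that $M(x_0)$ is diagonally stable. Then every solution coincides with the smooth continuation on some interval $[0,\epsilon)$.*

**PROOF.** After multiplying the $y_i$ by positive constants we may assume that $M_0=M(x_0)$ is positive definite. We apply Section 4.1 to the given solution and the smooth continuation of Lemma 1. The modes are the supports $I$ of $u$.

Assume (T$_m$). By (3) and (6) there are a polynomial $\hat w$ of degree less than $m$ and a vector $e$ such that

$$w=\hat w+t^mb_I+O(t^{m+1})\ \text{ on }E_I,\qquad b_I=e+M_0c_I .$$

Let $\alpha=\{i\mid\hat u_i\not\equiv0\}$ and $\beta=\{i\mid\hat w_i\not\equiv0\}$, and let $\gamma$ contain the other indices. From (5) and $u\ge0$ it follows that $\alpha$ and $\beta$ are disjoint, and that for every mode $I$:

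- $(b_I)_i=0$ for $i\in\alpha$, since $u_i\ne0$ and thus $w_i=0$ for small $t$;
- $(c_I)_i=0$ for $i\in\beta$, since $w_i\neq0$ and thus $u_i=0$ for small $t$;
- $(c_I)_i\ge0$ and $(c_I)_i(b_I)_i=0$ for $i\in\gamma$.

Since $M_0$ is positive definite, the mixed LCP

$$b=e+M_0c,\qquad b_\alpha=0,\qquad c_\beta=0,\qquad 0\le b_\gamma\perp c_\gamma\ge0$$

has a solution $(b,c)$ [11]. The three properties above give

$$(c_I-c)^TM_0(c_I-c)=(c_I-c)^T(b_I-b)\le-\sum_{i\in\gamma}c_i\,(b_I)_i . \tag{7}$$

Consider $\zeta=\sum_{i\in\gamma}c_iw_i$ along either solution, for small $t$. If $c_I\ne c$, then $\zeta<0$ on $E_I$ by (7). If $c_I=c$, then on $E_I$ each $i\in\gamma$ with $c_i>0$ has $u_i>0$ and hence $w_i=0$, so that $\zeta=0$. Thus $\zeta\le0$.

Take $r>\max_i r_i$. The $r$-fold integral of $\zeta$ is a nonnegative combination of repeated integrals of the functions $y_i\ge0$. So it is nonnegative, which forces $\zeta=0$ a.e. near $0$. Since all modes are recurrent, $c_I=c$ for all $I$.

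By Lemma 3, (T$_{m+1}$) holds. Induction and Lemma 4 complete the proof. □

**Corollary 6** *A linear complementarity system with a diagonally stable leading Markov parameter has at most one solution on any interval $[0,T)$ from any initial state. If $D=O$ and $CB$ is diagonally stable, then the system is well-posed, and the state trajectory depends continuously on the initial state, uniformly on bounded intervals.*

**PROOF.** Apply Theorem 5 at the end of the largest initial interval on which two solutions agree. The second statement then follows from Lemma 2. □

### 4.3 Systems with a monotone polyhedral feedback

Now we replace (2) by

$$(h(x),u)\in\mathcal S, \tag{8}$$

where $\mathcal S$ is a finite union of closed polyhedra, such as the solution set of an ELCP. We assume that the sets $\mathcal S(w)=\{u\mid(w,u)\in\mathcal S\}$ are convex and that

$$(w-w')^T(u-u')\le0\quad\text{for all }(w,u),(w',u')\in\mathcal S. \tag{9}$$

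**Theorem 7** *Let $f,G,h$ be analytic, let $\mathcal S$ be as above, and let $M_0=\nabla h(x_0)G(x_0)$. Suppose that $(u-u')^TM_0(u-u')>0$ for all distinct $u,u'\in\mathcal S(w)$ and all $w$ near $h(x_0)$. Then any two solutions of (1) and (8) coincide on some interval $[0,\epsilon)$ and are given there by convergent power series.*

**PROOF.** The relative interiors $\pi$ of the faces of the polyhedra cover $\mathcal S$. We assign each time $t$ to the first of them that contains $(h(x(t)),u(t))$, and we keep the recurrent ones.

First we construct $U_\pi$. Let $\mathcal L$ be the linear space parallel to $\pi$, and let $\mathcal N=\{n\mid(0,n)\in\mathcal L\}$. By (9), $w^Tu\le0$ for $(w,u)\in\mathcal L$. Adding multiples of $(0,n)$ shows that $n^Tw=0$ for $n\in\mathcal N$. So $n^Th(x)$ is constant on $E_\pi$, and by (Z) we have there

$$(h(x),u)\in\operatorname{aff}\pi,\qquad n^T\nabla h(x)\big(f(x)+G(x)u\big)=0\ \text{ for all } n\in\mathcal N .$$

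These are linear equations for $u$ with analytic coefficients. At $x=x_0$ a solution of the homogeneous equations satisfies $u\in\mathcal N$ and $u^TM_0u=0$. Since $\pi$ is recurrent and relatively open, a small multiple of this $u$ is a difference of two elements of some $\mathcal S(w)$ with $w$ near $h(x_0)$. Hence $u=0$. The equations thus have full column rank near $x_0$, and their least squares solution is the required analytic map $U_\pi$.

Now assume (T$_m$). Let $\hat w$ be the Taylor polynomial of degree $m$ of $h(\tilde x)$, and let $\xi=h(x)-\hat w$. By (6) there is a vector $e$ such that, for both solutions,

$$\xi=O(t^{m+1}),\qquad \dot\xi=t^m(e+M_0c_\pi)+O(t^{m+1})\ \text{ on }E_\pi .$$

Let $p_\pi(t)=(\hat w,\hat u+t^mc_\pi)$. An affine function that is nonnegative on $\pi$ gives along $p_\pi$ a polynomial of degree at most $m$ that is at least $-O(t^{m+1})$ along a sequence tending to $0$. Such a polynomial is nonnegative for small $t>0$. Therefore $p_\pi(t)$ lies in the closure of $\pi$ for small $t>0$.

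For small $t\in E_\pi$ write $(h(x),u)=p_\pi+(\xi,\rho)$. Then $p_\pi+\theta(\xi,\rho)\in\mathcal S$ for $0<\theta\le1$. Apply (9) to this point and $p_{\pi'}$, divide by $\theta$, and let $\theta\downarrow0$. This yields

$$c_\pi^T\xi\le c_{\pi'}^T\xi\quad\text{on }E_\pi,\text{ for every mode }\pi'. \tag{10}$$

A variational inequality with a continuous map on a compact convex set has a solution [11]. So the convex hull of the $c_\pi$ contains a vector $c$ with $(c_\pi-c)^T(e+M_0c)\ge0$ for all $\pi$. The function $V=\max_\pi(c-c_\pi)^T\xi$ is Lipschitz and nonnegative, and $V(0)=0$. By (10) and (Z), on $E_\pi$ we have

$$\dot V=(c-c_\pi)^T\dot\xi\le-t^m(c_\pi-c)^TM_0(c_\pi-c)+|c_\pi-c|\,O(t^{m+1}).$$

Here $t^m(c_\pi-c)$ is a difference of two elements of the convex set $\mathcal S(\hat w(t))$. So for small $t$ we have $\dot V<0$ on $E_\pi$ if $c_\pi\ne c$, and $\dot V=0$ on $E_\pi$ otherwise. Since $V\ge0=V(0)$ and all modes are recurrent, all $c_\pi$ equal $c$. We conclude with Lemmas 3 and 4. □

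**Corollary 8** *Each of the following systems has at most one solution on any interval $[0,T)$ from any initial state:*

*(a) a linear complementarity system for which $D+\sigma^{-1}CB$ is positive definite for all large real $\sigma$;*

*(b) an analytic relay system, given by (1) and $u_i\in-\operatorname{Sgn}h_i(x)$ with $\operatorname{Sgn}0=[-1,1]$, for which $\nabla h\,G$ is diagonally stable at each point;*

*(c) an analytic system $\dot x\in f(x)-G(x)N(x)$, where $N(x)$ is the normal cone of a polyhedron and $G$ is positive definite at each point.*

**PROOF.** In case (a), $D$ is positive semidefinite. Let $\mathcal S(w)$ be the solution set of LCP$(w,D)$, which is convex [9]. We have $(w-w')^T(u-u')\le-(u-u')^TD(u-u')\le0$ on $\mathcal S$. For $w=w'$ and $u\ne u'$ this gives $(u-u')^TD(u-u')=0$, and hence $(u-u')^TCB(u-u')>0$. In cases (b) and (c) the assumptions of Theorem 7 are immediate, after rescaling the $h_i$ in case (b). Now argue as in Corollary 6. □

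**Remark 9** *Theorem 7 does not extend to arbitrary relative degrees: the relay system $y^{(3)}\in-\operatorname{Sgn}y$ has nonzero solutions that start at rest [16].*

## 5 Well-posedness is undecidable for P-matrices

To a Turing machine we associate a *constant drift system*

$$\dot{\mathbf y}=q+R\mathbf u,\qquad 0\le\mathbf y\perp\mathbf u\ge0 . \tag{11}$$

It consists of a clock, timers and a processor. On its own the clock oscillates with constant amplitude. Through the timers it drives the processor, which simulates the machine. A weak feedback increases the amplitude as long as the computation goes on, so an oscillation can grow out of the state of rest exactly when there is an endless computation. Because the feedback is weak, $R$ remains a P-matrix.

We refer to the indices of (11) as *nodes*. Lemma 2 and Corollary 6 apply to (11), since $q$ can be generated by a constant state variable.

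### 5.1 Turing machines and piecewise linear maps

A Turing machine is *immortal* if it runs forever from some configuration, where the state and the contents of the two-way infinite tape are arbitrary. Hooper [14] proved that immortality is undecidable. By compactness, a machine with arbitrarily long runs is immortal. The use of this problem and the encoding below follow ideas of [5].

**Lemma 10** *From a Turing machine one can compute an integer $\kappa$ and a map $F:\mathbb R^5\times(0,\infty)\to\mathbb R^5$ with $0\le F(x,\tau)\le\tau\mathbf 1$, built from $x$ and $\tau$ by rational linear combinations, maxima and minima, such that:*

*(a) If there are $\lambda>0$, and $x_j$ and $\tau_j>0$ for $j\le0$, with $x_{j+1}=\lambda F(x_j,\tau_j)$ for $j<0$ and $F_5(x_0,\tau_0)>0$, then the machine is immortal.*

*(b) If the machine is immortal, then there are $g_0,g_1,\ldots\in[0,\kappa]^5$ with last component $1$ such that $F(bg_j,\tau)=bg_{j+1}$ whenever $0<\kappa b\le\tau$.*

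**PROOF.** Let the states be $1,\dots,Q$ and the symbols $0,\dots,a-1$. Put $\beta=2a+1$ and $\kappa=2Q+2$. *Pushing* the symbol $\sigma$ is the map $\rho\mapsto(2\sigma+1+\rho)/\beta$ from $(0,1)$ onto an interval $I_\sigma$, and *popping* is its inverse.

Consider a configuration with state $p$, left half tape $l_1l_2\dots$ and right half tape $r_1r_2\dots$, where $r_1$ is being scanned. Its code is

$$\Big(2p+\tfrac12,\ \sum_{j\ge1}(2l_j+1)\beta^{-j},\ \sum_{j\ge1}(2r_j+1)\beta^{-j}\Big).$$

Consider the boxes $X=(2p,2p+1)\times I_\sigma\times I_{\sigma'}$ for which the machine does not halt in state $p$ on reading $\sigma'$. Their closures are disjoint. On each box a step of the machine is given by a rational affine map $\varphi_X$, which sets the first coordinate to the code of the new state and pushes and pops the other two.

Every $\rho\in(0,1)$ determines a finite or infinite word, obtained by popping as long as possible. If we complete finite words arbitrarily, an orbit that stays in the boxes for $n$ steps yields a run of $n$ steps.

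For $X=\prod_i(a_i,a_i')$ and $(w,b)\in\mathbb R^3\times\mathbb R$ let

$$\chi_X(w,b)=\min_i\min(w_i-a_ib,\ a_i'b-w_i).$$

Then $\chi_X>0$ if and only if $b>0$ and $w/b\in X$. If moreover $w/b$ is a code, then $\chi_X\ge b/\beta^2$. Define componentwise

$$\varphi(w,b)=\max_X\big(b\,\varphi_X(w/b)+H\min(\chi_X(w,b),0)\,\mathbf 1\big),$$

where $b\,\varphi_X(w/b)$ is read as a linear map of $(w,b)$. For a sufficiently large integer $H$ we have $\varphi(w,b)=b\,\varphi_X(w/b)$ whenever $\chi_X>0$.

For $x=(w,b,e)$ let $F(x,\tau)$ be obtained by clipping to $[0,\tau]$ each component of

$$\Big(\varphi(w,b),\ b,\ \min\big\{e,\ \beta^2\max_X\chi_X(w,b),\ \tau-\|(\varphi(w,b),b)\|_\infty\big\}\Big).$$

If $F_5(x,\tau)>0$, then $e>0$, $b>0$, the point $w/b$ lies in a box, and the first four components are not clipped. In (a) this propagates to all $j\le0$, so the points $w/b$ form arbitrarily long orbits in the boxes. For (b) take $g_j=(w_j,1,1)$, where the $w_j$ are the codes of an infinite run. □

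Since $\max(a,b)=a+(b-a)^+$ and $F\geq0$, we can write $F_i=L_{m-5+i}$ for some $m\ge10$, where

$$L_i=x_i\ \ (i\le5),\qquad L_i=\Big(c_i\tau+\sum_{j<i}W_{ij}L_j\Big)^+\ \ (5<i\le m) \tag{12}$$

with rational $c_i$ and $W_{ij}$.

### 5.2 The processor

The processor consists of two identical blocks. Each has nodes $1,\dots,m$, of which the first five are the *entry nodes*, and nodes $k_i,p_i$ for $i=1,\dots,5$. A block has state $z$, multiplier $\nu$ and input $d$, with $0\le z\perp\nu\ge0$ and

$$\begin{aligned}
\dot z_i&=d_i+\nu_i-\varepsilon\nu'_{k_i} &&(i\le5),\\
\dot z_i&=d_i+\nu_i-\textstyle\sum_{j<i}W_{ij}\nu_j&&(5<i\le m),\\
\dot z_{k_i}&=d_{k_i}+\nu_{k_i}+2\nu_{p_i}+\nu_{m-5+i},\\
\dot z_{p_i}&=d_{p_i}-2\nu_{k_i}+\nu_{p_i}.
\end{aligned}\tag{13}$$

Here $\nu'$ is the multiplier of the other block, and

$$\varepsilon=\frac{\lambda}{3\Gamma},\qquad\Gamma=\frac{16^N-1}{15},\qquad 1\le\lambda\le2 .$$

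The parameter $\lambda$ is fixed last, and all estimates are uniform in it. From now on $z,\nu,d$ refer to the whole processor, and $z^b,\nu^b,d^b$ to block $b\in\{1,2\}$. We write $\mu$ for constants that depend only on (12), and $\mu_N$ for constants that may also depend on $N$.

The matrix $R_0$ of one block with $\varepsilon=0$ is block triangular with positive definite diagonal blocks. Choose a rational positive diagonal $\Delta$ with $a^T\Delta R_0a\ge|a|^2$ for all $a$, and put

$$V^b=\mathbf 1^T\Delta z^b,\qquad V=V^1+V^2 .$$

For large $N$ the matrix $R_1$ of the processor satisfies $a^T\operatorname{diag}(\Delta,\Delta)R_1a\ge|a|^2/2$, so it is diagonally stable. Summing the relations $\nu_i\dot z_i=0$ with the weights $\Delta$, first over both blocks and then over one, gives

$$|\nu|\le\mu|d|,\qquad|\dot z^b|\le\mu\big(|d^b|+|d|/\Gamma\big). \tag{14}$$

The same summation proves the following.

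**(R)** If $d^b=0$ and the entry nodes of block $b$ are positive, then $\nu^b=0$, and only the entry nodes of that block can move.

An *instruction* is a constant vector $a$. To execute it *with weight* $\tau$ means to apply an input $d=\rho(t)a$ with $\int\rho\,dt=\tau$, where $\rho$ lies between two positive constants. A change of time turns this into a constant drift system. By Corollary 6 the outcome is unique, so to determine it we only have to exhibit one solution.

A *transfer* from one block, the sender, to the other, the receiver, is the following list of instructions.

1. Add $P_1$ to each entry node of the receiver.
2. For $B=2\cdot16^j$ with $j=0,\dots,N-1$, apply to all pairs $(k_i,p_i)$ of the sender the six instructions
$$B(-1,2),\quad(4B,0),\quad2B(-2,-1),\quad4B(-1,2),\quad(16B,0),\quad8B(-2,-1).$$
3. Add $P_2$ to the nodes $6,\dots,m$ of the receiver. Then, for $i=1,\dots,m$ in turn, subtract from its node $i$ the amount $P_1-2\varepsilon\Gamma$ if $i\le5$, and $P_2+c_i$ if $i>5$.
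4. Add $P_3$ to each entry node of the receiver.
5. Apply $-\Lambda R_0\mathbf 1$ to the sender.

Steps 1–4 will have a common weight $\tau$, and Step 5, the *cleaning* of the sender, a weight in $[\tau/2,2\tau]$.

Using (14), we choose $P_1\ge2$, independent of $\Lambda$, and $P_3=\mu\Lambda/\Gamma$ so large that the entry nodes of the receiver stay positive during Steps 2 and 5, whatever the initial state. We choose $P_2\ge\max_i|c_i|$, independent of $\Lambda$, such that $\sum_j|W_{ij}|L_j\le P_2\tau$ in (12) for all $x\in[0,P_1\tau]^5$.

A block is *empty* if its state is zero. It *stores* $g\in\mathbb R^5$ if $z_{k_i}=g_i$ and $z_{p_i}=0$ for all $i$.

**Lemma 11** *A transfer has the following properties.*

*(a) Step 5 replaces the value $V^b$ of the sender by at most $(V^b-\Lambda\tau/2)^+$.*

*(b) If the receiver is initially empty, then it finally stores $F(x,\tau)$ for some $x\ge0$, and the multiplier of its node $m$ has integral $F_5(x,\tau)$ over the transfer.*

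*(c) If in addition the sender initially stores $g\in[0,2\tau]^5$, then $x=\lambda g$, and the multiplier of node $m$ of the sender vanishes during Steps 1–4.*

**PROOF.** (a) By (R) the multipliers of the receiver vanish. After a change of time the sender satisfies $\dot z^b=R_0(\nu^b-\mathbf 1)$ on an interval of length at least $\Lambda\tau/2$. Since $(\nu^b)^T\Delta\dot z^b=0$, we have

$$\dot V^b=-(\nu^b-\mathbf 1)^T\Delta R_0(\nu^b-\mathbf 1)\le-|\nu^b-\mathbf 1|^2 .$$

If $z^b\ne0$, then some component of $\nu^b$ is zero, and thus $\dot V^b\le-1$.

(b) In Steps 1 and 4 we have $\nu=0$, and in Steps 2 and 5 the receiver is covered by (R). Let $n_i$ be the integral over Step 2 of the multiplier of node $k_i$ of the sender. Entry node $i$ of the receiver starts Step 3 at $P_1\tau-\varepsilon n_i>0$. When it is lowered, its multiplier therefore has integral

$$x_i=\varepsilon(n_i-2\Gamma\tau)^+\in[0,P_1\tau]. \tag{15}$$

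By the choice of $P_2$, there is a solution for Step 3 in which only the node that is being lowered can have a nonzero multiplier. By induction, node $i>5$ has the value $P_2\tau-\sum_jW_{ij}L_j$ just before it is lowered, and the integral of its multiplier is the number $L_i$ of (12). By (13), node $k_i$ then receives $F_i(x,\tau)$, while node $p_i$ stays at zero.

(c) Let a pair $(k_i,p_i)$ start at $(s,0)$ with $0\le s\le B\tau$. The six instructions take it successively to

$$(0,2s),\ \ (4B\tau,2s),\ \ (4B\tau-4s,0),\ \ (0,8B\tau-8s),\ \ (16B\tau,8B\tau-8s),\ \ (16s,0).$$

Only the multipliers of these pairs are used, and that of $k_i$ has integral $(B\tau-s)+4s$. Summing over $j$ gives $n_i=\Gamma(2\tau+3g_i)$, so $x_i=\lambda g_i$ by (15). In Step 3 the multipliers of the sender vanish. □

A *round* is a transfer from block 1 to block 2 followed by a transfer back, with the same $\tau$. By (14), the total variation of $V^b$ during a round, apart from the cleaning of block $b$ itself, is at most $(\mu_N+\mu\Lambda/\Gamma)\tau$. We fix first $N$ and then $\Lambda$ so large that

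$$\text{this variation is at most }\Lambda\tau/10 . \tag{16}$$

### 5.3 The timers and the clock

Let $a_1,\dots,a_J,a_*$ be the instructions of a round, where $a_*$ is the cleaning of block 2, and let $\alpha_j=j/(2J)$. The clock has states $y_1,y_2,y_3$ with multipliers $u_1,u_2,u_3$. The timers have states $s_1,\dots,s_J$ with multipliers $v_1,\dots,v_J$. Write $v_0=u_2$, and let $\nu_*$ be the multiplier of node $m$ of block 2. We complete (13) with

$$\begin{aligned}
\dot y_1&=-1+u_1+2u_2+\delta\psi,\\
\dot y_2&=-1+u_2+2(u_3-\delta\nu_*),\\
\dot y_3&=-1+(u_3-\delta\nu_*)+2u_1,\\
\dot s_j&=\alpha_ju_1-u_2+v_j,\\
d&=2J\textstyle\sum_{j=1}^J(v_{j-1}-v_j)\,a_j+u_3\,a_*,\\
\psi&=K_1\dot V+K_2\textstyle\sum_{j=1}^J\big(v_j-(1-\alpha_j)u_2\big).
\end{aligned}\tag{17}$$

Here $\dot V$ stands for the linear form in the multipliers given by (13). This is a system of the form (11) with $\mathbf y=(y,s,z)$, $\mathbf u=(u,v,\nu)$ and $q\le0$, and $R$ has a unit diagonal. The term $\psi$ serves to damp the clock when a timer or a block fails to be reset.

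If $v_j>0$, then $\dot s_j=0$. Hence $0\le v_j\le u_2$, and by (14) there is a rational $K_0>0$, independent of $K_1,K_2,\delta$, with

$$|\nu|,\ |\dot V|\le K_0(u_2+u_3).$$

Put $K_1=30K_0/\Lambda$ and $K_2=20K_0+8K_0K_1$. Choose $K\ge K_0$ such that $|\psi|\le K(u_2+u_3)$.

Let a rational $\eta>0$ be given. We choose a rational $\delta>0$ such that, for all $\lambda\in[1,2]$:

(i) $\delta K\le1/20$ and $\omega:=3+\delta K_2\sum_j\alpha_j\le4$;

(ii) $R$ is a P-matrix and $R+\eta I$ is diagonally stable;

(iii) the three principal submatrices of $R$ obtained by deleting one clock node, and the Schur complement of the clock block in $R$, are diagonally stable.

To see that this is possible, note that for $\delta=0$ the matrix $R$ is block triangular with diagonal blocks

$$\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix},\qquad I,\qquad R_1 .$$

The first block is a P-matrix with symmetric part $\mathbf 1\mathbf 1^T$, and its $2\times2$ principal submatrices are triangular. So (ii) and (iii) hold for $\delta=0$. By openness and the compactness of $[1,2]$ they hold for all small $\delta$.

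Finally we fix a rational $\lambda\in(1,2]$ so close to $1$ that

$$b_0=\frac{\lambda^2-1}{\delta\omega\lambda}\quad\text{satisfies}\quad\kappa\lambda^2b_0\le1\quad\text{and}\quad\kappa b_0\,\mathbf 1^T\Delta\mathbf 1\le\Lambda/5 . \tag{18}$$

All these choices are effective. Each requirement is an explicit norm bound or a first-order statement about the real field, so suitable rationals can be found by search.

Now we describe the motion of the clock. If $y_1,y_2,y_3>0$, then all multipliers vanish and $\dot y=-\mathbf 1$. So once $\min_iy_i=0$, this remains true. We say that the clock is in *phase* $j$ if $y_j=0$ and the other two components are positive. Clock indices are taken modulo 3.

**Lemma 12** *While $\min_iy_i=0$ and $y\ne0$, the clock runs cyclically through phases 1, 2 and 3, and $y_{j+1}$ decreases in phase $j$. Consider a period, which leads from $y=(0,\tau,0)$ to $y=(0,\tau',0)$. Let $V$ and $V'$ be the values at its start and its end, and let $\ell$ be the integral of $\nu_*$ over its phase 2. Then $\tau/2\le\tau'\le2\tau$, and:*

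*(a) No timer is larger at the end of the period than at its start. If some timer is positive throughout the period, then $\tau'<\tau$.*

*(b) If $s=0$ at the start, then the processor executes one round with weight $\tau$, and*

$$\tau'-\delta K_1V'=\tau-\delta K_1V+\delta\omega\ell . \tag{19}$$

*If moreover one of the blocks is nonempty throughout the period, then $\tau'<\tau$.*

**PROOF.** In phase $j$ we have $\dot y_j=0$, and $u_j$ is the only nonzero clock multiplier. This gives:

| phase | multiplier | $\dot y$ |
|---|---|---|
| 1 | $u_1=1$ | $(0,\,-1,\,1)$ |
| 2 | $u_2=1+2\delta\nu_*$ | $(1+4\delta\nu_*+\delta\psi,\ 0,\ -1-\delta\nu_*)$ |
| 3 | $u_3=1+\delta\nu_*$ | $(-1+\delta\psi,\ 1,\ 0)$ |

Since $\delta\nu_*$ and $\delta|\psi|$ are at most $(u_2+u_3)/20$, we have $1\le u_j\le10/9$ in phase $j$. Moreover, $y_{j+1}$ decreases and $y_{j-1}$ increases at rates bounded away from zero.

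Suppose that at some time only $y_{j+1}$ is positive. Immediately afterwards $y_j$ stays zero, since $y_j>0$ would mean phase $j-1$, in which $y_j$ decreases. From $u_{j+1}=0$ and $\dot y_j=0$ we obtain, for $j=1,2,3$ respectively,

$$\dot y_3=1+u_3-\delta\nu_*-2\delta\psi\ge1,\qquad\dot y_1\ge-1+\tfrac{39}{20}u_2\ge\tfrac{19}{20},\qquad\dot y_2=1+u_2\ge1 .$$

So phase $j$ begins. This proves the first statement.

Phase 1 has length $\tau$ and ends at $(0,0,\tau)$. Phase 2 has length $\tau-\delta\ell$, and $\int u_2\,dt=\tau+\delta\ell$, whence $\delta\ell\le\tau/19$. It ends with $18\tau/19\le y_1\le23\tau/19$. Phase 3 has length $\tau'$, and in this phase $\delta|\psi|\le1/19$. It follows that $\tau'$ and $\int u_3\,dt$ lie in $[\tau/2,2\tau]$. Consequently $\ell\le2K_0\tau$ and $|V'-V|\le4K_0\tau$.

Integrating $\dot y_1+\dot y_2+\dot y_3$ over the period gives

$$\tau'-\tau=\delta\Big(3\ell+K_1(V'-V)+K_2\sum_jT_j\Big),\qquad T_j=\int\big(v_j-(1-\alpha_j)u_2\big)\,dt . \tag{20}$$

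Timer $j$ gains $\alpha_j\tau$ in phase 1, is drained at rate $u_2$ in phase 2 until it is zero, and is constant in phase 3. Since $\int u_2\,dt\ge\tau$, it does not increase over the period. Furthermore $\int v_j\,dt\le\int u_2\,dt-\alpha_j\tau$. Hence $T_j\le\alpha_j\delta\ell$, with equality if the timer starts at zero.

If the timer stays positive, then $T_j\le-\tau/2$, and (20) yields

$$\tau'-\tau\le\delta\tau\,(8K_0+4K_0K_1-K_2/2)<0 .$$

This proves (a).

Now let $s=0$ at the start. In phase 2 we have $v_j=0$ until the running integral of $u_2$ reaches $\alpha_j\tau$, and $v_j=u_2$ afterwards. So $a_1,\dots,a_J$ are executed in turn with weight $\tau$. In phase 3, $a_*$ is executed with weight $\int u_3\,dt$. At all other times $d=0$, and the processor is at rest. Equation (20) becomes (19).

If a block stays nonempty, then Lemma 11(a) and (16) give $V'-V\le-3\Lambda\tau/10$. Hence $\tau'-\tau\le\delta\tau(8K_0-9K_0)<0$. □

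Consider consecutive periods that start with $s=0$, and denote their data by $\tau_n,V_n,\ell_n$. Between the cleanings of block $b$ in periods $n-1$ and $n$, the value $V^b$ grows by at most $\Lambda(\tau_{n-1}+\tau_n)/10<\Lambda\tau_n/2$. By Lemma 11(a) we obtain:

**(C)** The values of $V^b$ just after the successive cleanings of block $b$ do not increase.

If both cleanings in period $n-1$ leave their blocks empty, then (16) and (i) give

$$V_n\le\Lambda\tau_n/5,\qquad\delta K_1V_n\le6\delta K_0\tau_n\le\tau_n/2 . \tag{21}$$

### 5.4 The reduction

**Lemma 13** *Suppose that a solution has $y(t_1)=0$ and $y(t_2)\ne0$ with $t_1<t_2$. Then it passes through infinitely many phases in $[t_1,t_2]$, and the machine is immortal.*

**PROOF.** Let $t_*$ be the last zero of $y$ before $t_2$. On compact subintervals of $(t_*,t_2]$ there are finitely many phases. There is no first phase after $t_*$, because in every phase a positive component of $y$ decreases. So periods $n=\dots,-2,-1,0$ accumulate at $t_*$, and $\tau_n\to0$ as $n\to-\infty$. In particular, it is impossible that $\tau_{n+1}<\tau_n$ for all sufficiently negative $n$.

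By Lemma 12(a) we therefore have $s(t_*)=0$, and then $s=0$ at the start of every period. By Lemma 12(b) we also have $z(t_*)=0$. The values in (C) thus tend to zero as $n\to-\infty$, so they are all zero. Hence every transfer starts with an empty receiver.

Let $x_{2n}$ and $x_{2n+1}$ be the vectors $x$ of Lemma 11(b) for the two transfers of period $n$. Since $\tau_{n-1}\le2\tau_n$, Lemma 11(b) and (c) give

$$x_{j+1}=\lambda F(x_j,\tau_{\lfloor j/2\rfloor}),\qquad\ell_n=F_5(x_{2n},\tau_n). \tag{22}$$

Suppose that the machine is not immortal. Then all $\ell_n$ vanish by Lemma 10(a). By (19), $\tau_n-\delta K_1V_n$ is constant, and its limit as $n\to-\infty$ is zero. This contradicts (21). □

**Lemma 14** *If the machine is immortal, then there is a solution with $\mathbf y(0)=0$ and $y(1)\ne0$.*

**PROOF.** Take $g_0,g_1,\dots$ from Lemma 10(b). Let block 1 store $b_0g_0$, let all other processor nodes and all timers be zero, and let $y=(0,\tau_0,0)$ with $\tau_0=1+\delta K_1V_0$. By Lemma 2 there is a solution on $[0,\infty)$ from this state. By (18), $V_0\le\Lambda\tau_0/5$. So the first two cleanings leave their blocks empty, and by (C) all later ones do so too. Hence (22) holds for $j,n\ge0$, with $x_0=\lambda b_0g_0$.

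We claim that

$$\tau_n-\delta K_1V_n=\lambda^{2n},\qquad x_{2n}=\lambda^{2n+1}b_0\,g_{2n}.$$

This is true for $n=0$. If it is true for $n$, then $\kappa\lambda^{2n+2}b_0\le\lambda^{2n}\le\tau_n$, so Lemma 10(b) applies to both transfers of period $n$. This gives the formula for $x_{2n+2}$, as well as $\ell_n=\lambda^{2n+1}b_0$. The other formula follows from (19), since $1+\delta\omega\lambda b_0=\lambda^2$.

By (21), which also holds for $n=0$, we get $\lambda^{2n}\le\tau_n\le2\lambda^{2n}$. Period $n$ has a length between $\tau_n$ and $4\tau_n$. Its starting time $t_n$ therefore tends to infinity and satisfies $\tau_n/t_n\ge(\lambda^2-1)/8$ for $n\geq1$.

The functions $t\mapsto\mathbf y(t_nt)/t_n$ are state trajectories of (11). Their initial states tend to $0$, and at $t=1$ their second clock component equals $\tau_n/t_n$. Lemma 2 provides the required limit. □

We can now prove our second main result.

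**Theorem 15** *Let $\eta>0$ be rational. Consider the linear complementarity systems of arbitrary dimension with rational data for which $D=O$, $CB$ is a P-matrix with a unit diagonal, and $CB+\eta I$ is positive definite. Each of them has exactly one smooth continuation, and at least one solution on $[0,\infty)$, from every consistent state. Nevertheless, both of the following problems are undecidable for this class:*

*(a) Is the system well-posed?*

*(b) Is the solution from a given consistent rational state unique?*

**PROOF.** The existence and uniqueness of smooth continuations follow from Lemma 1, and the existence of global solutions from Lemma 2. Given a Turing machine, construct the system (11) of Section 5.3.

Suppose that the machine is immortal. If $\bar{\mathbf u}$ solves LCP$(q,R)$, then $\mathbf y=t(q+R\bar{\mathbf u})$ is a solution from $0$. The solution of Lemma 14 is a different one, since it passes through infinitely many phases by Lemma 13.

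Suppose that the machine is not immortal, and let two solutions have the same state at time $t_1$. There are two cases.

- If $y(t_1)\ne0$, then one clock multiplier vanishes near $t_1$ for both solutions. The other nodes form a constant drift system whose matrix is diagonally stable by (iii).
- If $y(t_1)=0$, then $y$ stays zero for both solutions by Lemma 13. The equation $\dot y=0$ determines $u$ from $(v,\nu)$. Eliminating $u$ leaves a constant drift system whose matrix is the Schur complement in (iii).

In both cases the solutions agree just after $t_1$ by Corollary 6. So the solution from every initial state is unique.

By (ii) we can find a rational positive diagonal matrix $S$ such that $SRS^{-1}+\eta I$ is positive definite. Replacing $(q,R)$ by $(Sq,SRS^{-1})$ only rescales the solutions. It preserves the unit diagonal, the principal minors and the inequality $q\le0$. Now let $x=(\mathbf y,c)$ with $c$ scalar, and let

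$$A=\begin{bmatrix}O&q\\O&0\end{bmatrix},\qquad B=\begin{bmatrix}R\\O\end{bmatrix},\qquad C=\begin{bmatrix}I&0\end{bmatrix},\qquad D=O .$$

Then $CB=R$ and $c$ is constant. For $c>0$ this system is a rescaling of (11). For $c\le0$, (5) gives $\mathbf u_i(R\mathbf u)_i=-cq_i\mathbf u_i\le0$ for all $i$, so $\mathbf u=0$ and the solution is unique.

Thus the system is well-posed if the machine is not immortal, and it has two solutions from $x_0=(0,1)$ if the machine is immortal. An algorithm for (a) or (b) would therefore decide immortality, contrary to [14]. □

## 6 An example

Let $\beta>1$ and consider

$$\dot y_i=-1+u_i+\beta u_{i+1},\qquad0\le y\perp u\ge0,$$

with indices modulo 3. The leading matrix is a P-matrix for every $\beta>1$, and its symmetric part has eigenvalues $1+\beta$ and $1-\beta/2$. The only smooth continuation from the origin is $y=0$, $u=\mathbf 1/(1+\beta)$. From $(0,1,0)$ the system runs through phases of lengths $1,\ \beta-1,\ (\beta-1)^2,\dots$

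If $\beta<2$, the system is well-posed by Corollary 6. The trajectory above reaches the origin at time $1/(2-\beta)$, after infinitely many switches, and then stays there. So Theorem 5 allows switches to accumulate just before a given time, although it forbids this just after that time. No diagonal scaling makes this leading matrix symmetric.

If $\beta>2$, the same trajectory can be followed backwards to the origin in finite time. This yields a second solution from the origin, which the LDCP does not detect. For $\beta=3$ this is the example of [4].

Hence the threshold given by Theorem 5 is sharp for this family. The clock of Section 5.3 is the case $\beta=2$.

## 7 Mode selection and hybrid systems

An event-driven model of a hybrid system selects a mode at each event and follows it up to the next event. Under the assumptions of Theorem 5 or Theorem 7, such a model overlooks no solution without impulses, provided that it is restarted at accumulation points of events. For relative degrees above one, a trajectory may reach an inconsistent state. A jump rule is then needed [13], and we make no claim about solutions with jumps.

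Theorem 15 limits what a finite complementarity problem can achieve. Solvability and unique solvability of an ELCP with rational data are decidable, since its solution set is a computable finite union of polyhedra. So no ELCP computed from $(A,B,C,D)$ can characterize well-posedness through one of these properties, not even for relative degree one with a P-matrix.

## 8 Conclusions and topics for further research

For analytic complementarity systems with a vector relative degree, we have proved that a diagonally stable leading matrix makes the smooth continuation locally the only solution without impulses. For linear systems of relative degree one, we have proved that well-posedness is undecidable if the leading matrix is only required to be a P-matrix.

The dimension of our construction grows with the Turing machine, and we leave open whether undecidability persists in a fixed dimension. Other open topics are the case of P-matrices that are positive semidefinite, and extensions of Theorem 5 to systems with jumps and of Theorem 7 to feedback relations that are not polyhedral.
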